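# Minimax Unbiased Chebyshev Estimators for Spectral Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for objectives that contain a spectral-sum $\operatorname{tr}f(A)$ call for unbiased estimators of small variance. Han, Avron and Shin obtained such estimators by truncating the Chebyshev series at a random degree, and found the degree distribution that minimizes an upper bound on a scalar, averaged variance. We determine the true worst-case variance, optimized over all unbiased algorithms that use adaptive matrix-vector products. For functions bounded by $U$ in the Bernstein ellipse of parameter $\rho$, and $N$ products in expectation with a $d\times d$ matrix, it equals $(4+o(1))U^2d^2\rho^{-4N}$ whenever $N\to\infty$ and $\rho^{4N}\le d^{1-\Omega(1)}$. The optimum is attained by a damped Chebyshev series whose length has a logistic distribution. We also determine the optimal order of the variance for gradients and derive a bound for stochastic gradient descent.

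## 1 Introduction

Log-determinants, smoothed nuclear norms and entropies enter learning problems through objectives of the form
$$\min_{\theta\in\mathcal C}\ \operatorname{tr}f(A(\theta))+h_0(\theta),\tag{1}$$
where $A(\theta)$ is a large symmetric matrix and $h_0$ is easy to differentiate. When the matrix is accessed through products with vectors, $f$ is usually replaced by a polynomial. A fixed degree leaves a bias. A random degree can remove it, at a price in variance.

Han, Avron and Shin [1] studied this price for $f$ analytic and bounded by $U$ in the ellipse of parameter $\rho$. Their main theorem [1, Theorem 3] states that a shifted geometric distribution is optimal among degree distributions of mean $N$, and gives a variance bound of order $U^2\rho^{-2N}/(\rho-1)$ for $\rho$ near 1. This optimality has three restrictions. The competitors are reweighted Chebyshev truncations. The variance is that of a scalar function, averaged against the Chebyshev weight. Finally, the quantity minimized is an upper bound, obtained by making all Chebyshev coefficients as large as possible at once.

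Random truncation is a general debiasing device [2, 3], and its distribution has been optimized for a given sequence of approximations [3, 4], including Krylov iterations [5, 6]. Multilevel allocation of probes is studied in [7]. A product identity yields two Chebyshev moments per matrix-vector product [8, 9]. Combined with [1], it already gives the exponent $\rho^{-4N}$ for values of spectral-sums, though without a sharp prefactor.

Lower bounds for adaptive algorithms have been based on randomly rotated matrices with matching moments [10]. Dereziński, Epperly and Meyer [11] show that $\lfloor n/2\rfloor$ products are needed in high dimension when $f$ is far from polynomials of degree $n$. Musco et al. [12] show that $m$ products reveal little beyond $4m$ moments. These results concern a fixed number of products and a given success probability, and do not determine the variance under random stopping.

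**Contribution.** We remove the three restrictions and find the minimax variance with its constant (Theorem 3). The upper bound comes from a new estimator, whose variance is bounded at every point of the interval by one application of Parseval's identity. The lower bound allows adaptive queries, adaptive stopping and nonlinear post-processing, so it covers Lanczos, multilevel and deflation methods. Tailoring the algorithm to $f$ gains at most an absolute constant in the worst case. In the original setting of [1], we identify the minimax degree distribution and improve the guarantee by a factor of order $1/(\rho-1)$ (Proposition 4). For gradients, the truncation term $N^4\rho^{-2N}$ of [1, Lemma 4] becomes $N^2\rho^{-4N}$, which is optimal.

## 2 Preliminaries

After an affine change of variable, our matrices lie in the set $\mathcal S$ of real symmetric $d\times d$ matrices with spectrum in $[-1,1]$. We write $\|g\|_\infty$ for the supremum of $|g|$ on $[-1,1]$.

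### 2.1 Chebyshev expansion

Let $\mathcal F=\mathcal F(\rho,U)$ consist of the functions that are real on $[-1,1]$, and analytic and bounded by $U$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\rho>1$. Put $\mathcal F'=\{f':f\in\mathcal F\}$. We expand $g\in\mathcal F$ as
$$g=\tfrac12b_0+\sum_{j\ge1}b_jT_j,\qquad T_j(\cos\varphi)=\cos j\varphi .$$
For each real $\varphi$ there is a $2\pi$-periodic function $F(\omega)$ with
$$|F|\le U\quad\text{and Fourier coefficients}\quad a_j=\tfrac12b_{|j|}\rho^je^{\mathrm ij\varphi}\quad(j\in\mathbb Z).\tag{2}$$
It is the weak-$*$ limit of $g((z+z^{-1})/2)$ on the circles $z=re^{\mathrm i(\omega+\varphi)}$ as $r\uparrow\rho$. In particular, $\sum_j b_j^2\rho^{2j}\le4U^2$. Since $|T_j|\le(\rho^j+\rho^{-j})/2$ in the ellipse,
$$\delta_jT_j\in\mathcal F,\qquad\delta_j:=2U/(\rho^j+\rho^{-j}).$$

### 2.2 Spectral-sums and their unbiased estimation

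Write $\Sigma_g(A)=\operatorname{tr}g(A)$. An *unbiased scheme of budget $N$* for a family of functions $\mathcal G$ has two parts, both Borel measurable.

* A *query strategy* uses a random seed to choose vectors $v_1,v_2,\dots$ adaptively, receives $Av_1,Av_2,\dots$, and decides when to stop. For every $A\in\mathcal S$, the number $t$ of queries satisfies $\mathbf Et\le N$. The seed and the answers form the *transcript*.
* For each $g\in\mathcal G$, an *output* $Z_g$ is a function of the transcript with $\mathbf EZ_g=\Sigma_g(A)$ for every $A\in\mathcal S$.

The minimax variance is
$$\mathcal V_d(\mathcal G,N)=\inf_{\text{schemes}}\ \sup_{g\in\mathcal G,\ A\in\mathcal S}\operatorname{Var}Z_g .$$
The estimator of [1] is a scheme for $\mathcal F$, since its degree distribution depends only on $\rho$ and $N$. Taking $\mathcal G=\{f\}$ allows the queries and the stopping rule to depend on $f$ as well.

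## 3 Minimax stochastic Chebyshev gradients

Since $\partial_i\Sigma_f(A(\theta))=\operatorname{tr}(f'(A)\,\partial_iA)$, both values and gradients have the form $\operatorname{tr}(g(A)B)$ with $B$ symmetric. We estimate this quantity directly.

### 3.1 The logistic estimator

**Random polynomial.** For $N>0$, let $s=s_N>0$ be the unique number for which
$$Q_k=\frac1{1+s\rho^{-2}(\rho^{4k}-1)}\quad(k\ge0)\qquad\text{satisfies}\qquad\sum_{k\ge1}Q_k=N.\tag{3}$$
Draw an integer $t\ge0$ with $\Pr(t\ge k)=Q_k$, so that $\mathbf Et=N$. Define
$$p_k=\tfrac12b_0+\sum_{j=1}^{2k}b_jT_j-\frac{b_{2k}T_{2k}}{1+\rho^2},\qquad P=p_0+\sum_{k=1}^t\frac{p_k-p_{k-1}}{Q_k}.\tag{4}$$
The telescoping form is that of [2, 3]. The damping of the last coefficient is in the spirit of Babenko's linear method for analytic functions [14].

**Lemma 1.** *For all $g\in\mathcal F$ and $x\in[-1,1]$,*
$$\mathbf EP(x)=g(x),\qquad\operatorname{Var}P(x)\le4U^2s_N .$$
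*If $\rho^{4N}>e$, then $s_N\le e\rho^{2-4N}$. As $N\to\infty$ through the integers, $s_N=(1+o(1))\rho^{-4N}$.*

**Probing.** Following Hutchinson [13], draw a Rademacher vector $v$. Compute $w_k=T_k(A)v$ for $k\le t$ by the three-term recurrence. Inserting $B$ into the product identities of [8, 9], set
$$y_{2k}=2w_k^\top Bw_k-w_0^\top Bw_0,\qquad y_{2k-1}=2w_{k-1}^\top Bw_k-w_0^\top Bw_1 .$$
Write $P=\sum_{j=0}^{2t}c_jT_j$. The estimator $\psi$ is the average of $\sum_jc_jy_j$ over $M$ independent probes that share the same $t$. Each probe needs $t$ products with $A$ and $t+1$ with $B$.

**Lemma 2.** *For $g\in\mathcal F$, $A\in\mathcal S$ and symmetric $B$, we have $\mathbf E\psi=\operatorname{tr}(g(A)B)$ and*
$$\operatorname{Var}\psi\le4U^2s_N\|B\|_{\rm nuc}^2+\frac{18}M\left(\|g\|_\infty^2+4U^2s_N\right)\|B\|_F^2 .$$

All proofs are in the appendices.

### 3.2 Main result: optimality among all unbiased algorithms

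**Theorem 3.** *Fix $\rho>1$, $U>0$ and $\zeta\in(0,1)$. Let the integers $d$ and $N$ tend to infinity with $\rho^{4N}\le d^{1-\zeta}$.*

*(a) The minimax variance is*
$$\mathcal V_d(\mathcal F,N)=(4+o(1))\,U^2d^2\rho^{-4N},$$
*and it is attained asymptotically by $\psi$ with $B=I$ and a single probe.*

*(b) For all sufficiently large $d$ and $N$, there is an $f\in\mathcal F$ with $\mathcal V_d(\{f\},N)\ge\frac1{80}U^2d^2\rho^{-4N}$.*

*(c) With constants depending only on $\rho$, we have $\mathcal V_d(\mathcal F',N)=\Theta(U^2d^2N^2\rho^{-4N})$.*

The derivative of $\Sigma_f(A+\theta I)$ at $\theta=0$ is $\Sigma_{f'}(A)$. Thus (a) is a sharp lower bound for gradients when $f'\in\mathcal F$, and (c) is a lower bound for gradients under the hypothesis $f\in\mathcal F$ of [1]. The upper bounds hold in every direction $B$. For $f\in\mathcal F$ and $N\ge N_0(\rho)$, the proof of (c) gives an unbiased estimator of $\operatorname{tr}(f'(A)B)$ with
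$$\operatorname{Var}\psi\le C_\rho U^2\left(N^2\rho^{-4N}\|B\|_{\rm nuc}^2+\|B\|_F^2/M\right).\tag{5}$$

Up to $\zeta$, the range of $N$ in Theorem 3 is the one in which truncation dominates the probing noise in Lemma 2. We claim no optimality beyond it.

The same method solves the problem of [1] without its relaxation. There, the cost is the degree $n$, the estimator is $\widehat p_n=\frac12b_0+\sum_{j=1}^nb_jT_j/Q_j$ with $Q_j=\Pr(n\ge j)>0$, and the criterion is
$$\operatorname{Var}_C(\widehat p_n)=\int_{-1}^1\frac{\operatorname{Var}\widehat p_n(x)}{\sqrt{1-x^2}}\,dx=\frac\pi2\sum_{j\ge1}b_j^2\left(Q_j^{-1}-1\right),\tag{6}$$
where the second equality is [1, Lemma 2].

**Proposition 4.** *Fix $\rho$ and let $N\to\infty$ through the integers. Over degree distributions of mean $N$,*
$$\inf\sup_{f\in\mathcal F}\operatorname{Var}_C(\widehat p_n)=(2\pi+o(1))U^2\rho^{-2N-1},$$
$$\inf\sup_{f\in\mathcal F}\ \sup_{|x|\le1}\operatorname{Var}\widehat p_n(x)=(4+o(1))U^2\rho^{-2N-1}.$$
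*Both are attained asymptotically by $Q_j=1/(1+\gamma(\rho^{2j}-1))$, with $\gamma$ chosen to give mean $N$.*

For comparison, let $m=\lfloor\rho/(\rho-1)\rfloor\le N$. The bound on $\operatorname{Var}_C$ delivered by [1, Theorem 3] is
$$2\pi U^2\rho^{-2(N-m)}\left(\frac1{m(\rho-1)^2}-\frac1{\rho^2-1}\right).$$
It exceeds the minimax value by a factor asymptotic to $e^2/(2(\rho-1))$ as $\rho\downarrow1$.

Most of this gap comes from the relaxation, but the geometric distribution is itself suboptimal. It has $Q_j=m(\rho-1)\rho^{N-m-j}$ for $j>N-m$. By (6) and Section 2.1, its worst-case value is asymptotic to $2\pi U^2\max_j\rho^{-2j}(Q_j^{-1}-1)$. The ratio of this to the minimax value tends to $e^2\max_{u\ge1}(u-1)/u^2=e^2/4$ as $\rho\downarrow1$.

## 4 Stochastic gradient descent

Let $h$ denote the objective in (1), with $f\in\mathcal F$. Assume that $h$ is $\alpha$-strongly convex on the closed convex set $\mathcal C$, with minimizer $\theta^*$. Assume also that on $\mathcal C$,
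$$A(\theta)\in\mathcal S,\qquad\|\nabla h\|_2\le L_h,\qquad\sum_i\|\partial_iA\|_F^2\le L_F^2,\qquad\sum_i\|\partial_iA\|_{\rm nuc}^2\le L_*^2 .$$
Run projected SGD with step size $1/(\alpha j)$ at iteration $j$, estimating each $\partial_i\Sigma_f$ as in (5). All coordinates share the vectors $w_k$.

**Corollary 5.** *For $N\ge N_0(\rho)$, each iteration uses $MN$ products with $A$ in expectation, and*
$$\mathbf E\|\theta^{(T)}-\theta^*\|_2^2\le\frac4{\alpha^2T}\left(L_h^2+C_\rho U^2\left(\frac{L_F^2}M+\frac{L_*^2N^2}{\rho^{4N}}\right)\right).$$

Indeed, [15, Lemma 1] bounds the left side by $4G^2/(\alpha^2T)$ whenever the stochastic gradients are unbiased with second moment at most $G^2$. Summing (5) over the coordinates gives the stated $G^2$.

## 5 Conclusion

When truncation dominates, one probe and one Chebyshev recurrence of logistic length attain the least worst-case variance of any unbiased matrix-vector scheme for bounded analytic functions. For algorithms tailored to the function, Theorem 3 places the constant between $1/80$ and $4$. Its exact value remains open.

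## Appendix A. Proof of theorems

### A.1 Two auxiliary statements

The first lemma evaluates the mean of a nearly logistic distribution. For $\sigma>1$ and $c>0$, put
$$H_\sigma(c)=\sum_{i\ge1}\left(\frac1{1+c\,\sigma^{2i-1}}-\frac1{1+c^{-1}\sigma^{2i-1}}\right).$$
This number has the sign of $1-c$.

**Lemma 6.** *Let $u_{N,k}\in[0,\infty]$ satisfy $u_{N,N+i}\to c\,\sigma^{2i-1}$ for each $i\in\mathbb Z$, and $u_{N,k}\le C\sigma^{2(k-N)}$ for $1\le k\le N$. Then*
$$\liminf_N\Big(\sum_{k=1}^{2N}\frac1{1+u_{N,k}}-N\Big)\ge H_\sigma(c).$$
*If also $u_{N,k}\ge\sigma^{2(k-N)}/C$ for $k>N$, then $\sum_{k\ge1}(1+u_{N,k})^{-1}-N\to H_\sigma(c)$.*

The second lemma says that small variance forces a scheme to continue with large probability. For $k\ge1$ and $\ell=2k-1$, define
$$\Delta_k(g)=b_\ell+b_{3\ell}+b_{5\ell}+\cdots .$$

**Lemma 7.** *In the regime of Theorem 3 with $U=1$, there is $\varepsilon=o(\rho^{-2N})$ with the following property for large $d$. Consider a scheme of budget $N$ for $\mathcal G\subseteq\mathcal F\cup\mathcal F'$ whose worst-case variance is at most $d^2V$, where $V\le1$. Then there are numbers $1\ge q_1\ge\dots\ge q_{2N}\ge0$ with $\sum_kq_k\le N$ such that*
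$$q_k\ge\frac1{1+u}-\frac1d,\qquad u=\frac{V+\varepsilon^2}{(\Delta_k(g)-2\varepsilon)^2},\tag{7}$$
*for all $k\le2N$ and all $g\in\mathcal G$ with $\Delta_k(g)>2\varepsilon$. In particular, $1-q_k\le u+1/d$.*

### A.2 Proof of Theorem 3: minimax variance

By scaling, take $U=1$.

**Part (a).** By Lemmas 1 and 2 with $B=I$ and $M=1$, the variance of $\psi$ is at most $4s_Nd^2+O(d)=(4+o(1))d^2\rho^{-4N}$.

Conversely, suppose that along a subsequence there are schemes with $V=4c\rho^{-4N}$ for a fixed $c\in(0,1)$. Apply (7) at level $k$ to $g=\delta_{2k-1}T_{2k-1}$, for which $\Delta_k(g)=\delta_{2k-1}$. Call the resulting ratio $u_{N,k}$, and set it to $\infty$ if $\delta_{2k-1}\le2\varepsilon$.

Since $\varepsilon=o(\rho^{-2N})$, we have $u_{N,N+i}\to c\rho^{4i-2}$. For $k\le N$ we have $u_{N,k}=O(\rho^{4(k-N)})$. Lemma 6 with $\sigma=\rho^2$ gives
$$N\ge\sum_kq_k\ge N+H_{\rho^2}(c)-o(1).$$
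This contradicts $H_{\rho^2}(c)>0$.

**Part (b).** Let $L=\lceil1/\log\rho\rceil$, so that $e\le\rho^L\le e\rho$. Put $k_i=N+(1-i)L$, where $i\ge0$ ranges over the indices with $k_i\ge1$. The function
$$f=\sum_i2^{-i-1}\rho^{1-2k_i}T_{2k_i-1}$$
belongs to $\mathcal F$, because $|T_j|\le\rho^j$ in the ellipse. Its coefficients are nonnegative, so
$$\Delta_{k_i}(f)\ge2^{-i-1}\rho^{1-2k_i}\ge\tfrac12\rho^{1-2k_0}.$$

Suppose that along a subsequence a scheme for $\{f\}$ has $V=c\rho^{-4N}$ with $c=1/80$. Uniformly in $i$, the ratio in (7) at level $k_i$ satisfies
$$u_i\le(1+o(1))\,c\,4^{i+1}\rho^{4(1-i)L-2}.$$
Since $4e^4<219$ and $16/(1-4e^{-4})<18$, eventually $u_0\le219c\rho^2$ and $\sum_{i\ge1}u_i\le18c\rho^{-2}$.

Monotonicity of $q_k$ and the budget give
$$Lq_{k_0}\le\sum_{k>N}q_k\le\sum_{k\le N}(1-q_k)\le L\sum_{i\ge1}(1-q_{k_i}).$$
Hence $(1+219c\rho^2)^{-1}\le18c\rho^{-2}+o(1)$, which implies $1\le18c(1+219c)$. This is false for $c=1/80$.

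**Part (c).** Let $\rho_1=\rho(1-1/N)$, which exceeds 1 for large $N$. If $1\le|z|\le\rho_1$ and $|w|=\rho$, then
$$\left|\frac{z+z^{-1}}2-\frac{w+w^{-1}}2\right|=\frac{|z-w|}2\left|1-\frac1{zw}\right|\ge\frac{\rho-1}{2N}.$$
Cauchy's estimate therefore gives $f'\in\mathcal F(\rho_1,2N/(\rho-1))$ for every $f\in\mathcal F$. It also gives $\|f'\|_\infty=O_\rho(1)$.

Use the estimator with $g=f'$ and parameter $\rho_1$. Its value of $s_N$ is at most $e\rho_1^{2-4N}=O_\rho(\rho^{-4N})$. Lemma 2 now yields (5), and hence the upper bound.

For the lower bound, use
$$g_k=\delta_{2k}T_{2k}'=4k\delta_{2k}(T_1+T_3+\dots+T_{2k-1})\in\mathcal F',$$
which has $\Delta_k(g_k)\ge4k\rho^{-2k}$. If a scheme has $V=cN^2\rho^{-4N}$, then (7) gives
$$1\le\sum_{k=1}^{N+1}(1-q_k)\le(1+o(1))\,c\sum_{k=1}^{N+1}\frac{N^2\rho^{4(k-N)}}{16k^2}+o(1).$$
The last sum is $O_\rho(1)$. So $c$ is bounded below by a positive constant depending only on $\rho$. ∎

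### A.3 Proof of Proposition 4: minimax degree distribution

Take the logistic distribution and $x=\cos\varphi$. Let $r_k$ be the remainder of the ordinary Chebyshev partial sum of degree $k$. By (2), $r_k(x)$ equals $2\rho^{-k-1}$ times the real part of the $(k+1)$-th Fourier coefficient of $F(\omega)/(1-\rho^{-1}e^{-\mathrm i\omega})$. That function has mean square at most $U^2/(1-\rho^{-2})$. Identity (8) below and Parseval's identity give
$$\operatorname{Var}\widehat p_n(x)=\gamma(1-\rho^{-2})\sum_{k\ge0}\rho^{2k+2}r_k(x)^2\le4\gamma U^2 .$$
From (6), $\operatorname{Var}_C(\widehat p_n)\le\frac\pi2\gamma\sum_j b_j^2\rho^{2j}\le2\pi\gamma U^2$.

For $\gamma=c\rho^{-2N-1}$, Lemma 6 with $\sigma=\rho$ shows that the mean degree is $N+H_\rho(c)+o(1)$. The mean decreases in $\gamma$, so mean $N$ corresponds to $\gamma=(1+o(1))\rho^{-2N-1}$.

Conversely, take any distribution of mean $N$. For $f=\delta_jT_j$, both $\operatorname{Var}\widehat p_n(1)$ and $\frac2\pi\operatorname{Var}_C(\widehat p_n)$ equal $\delta_j^2(Q_j^{-1}-1)$. If this is at most $4cU^2\rho^{-2N-1}$ for all $j$, then
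$$Q_j\ge\left(1+c\rho^{-2N-1}(\rho^j+\rho^{-j})^2\right)^{-1}.$$
For fixed $c<1$ and large $N$, Lemma 6 gives $\sum_jQ_j>N$, a contradiction. ∎

## Appendix B. Proof of lemmas

### B.1 Proof of Lemma 1

Let $r_k=g-p_k$ and $\xi_k=\mathbf 1_{t\ge k}/Q_k$. Summation by parts gives
$$P-g=\sum_{k\ge0}(\xi_{k+1}-\xi_k)\,r_k,$$
a sum with finitely many nonzero terms almost surely. We have $\mathbf E\xi_k=1$ and $\mathbf E\xi_j\xi_k=1/Q_{\min(j,k)}$. So the increments $\xi_{k+1}-\xi_k$ are centered and orthogonal, with variances $Q_{k+1}^{-1}-Q_k^{-1}$. Consequently, as in [3], $\mathbf EP(x)=g(x)$ and
$$\operatorname{Var}P(x)=\sum_{k\ge0}\left(Q_{k+1}^{-1}-Q_k^{-1}\right)r_k(x)^2\tag{8}$$
whenever the right side is finite. This holds for any approximants and any positive tail probabilities.

For the distribution (3), the weights in (8) are $s(1-\rho^{-4})\rho^{4k+2}$. It therefore suffices to prove
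$$\sum_{k\ge0}\rho^{4k+2}r_k(x)^2\le\frac{4U^2}{1-\rho^{-4}}.\tag{9}$$

Let $x=\cos\varphi$ and $\eta=\rho/(1+\rho^2)<\frac12$. By (2) and (4),
$$\rho^{2k+1}r_k(x)=2\operatorname{Re}\Big(\eta\,a_{2k}+\sum_{j\ge0}\rho^{-j}a_{2k+1+j}\Big).$$
The expression in parentheses is the $(2k+1)$-th Fourier coefficient of $F\kappa$, where
$$\kappa(\omega)=\eta e^{\mathrm i\omega}+\frac1{1-\rho^{-1}e^{-\mathrm i\omega}}=\frac{1+2\eta\cos\omega}{1-\rho^{-2}e^{-2\mathrm i\omega}} .$$
The second equality uses $\rho^{-1}-\eta\rho^{-2}=\eta$.

The odd Fourier coefficients of $F\kappa$ are those of
$$\frac{(F\kappa)(\omega)-(F\kappa)(\omega+\pi)}2=\frac{(\frac12+\eta\cos\omega)F(\omega)-(\frac12-\eta\cos\omega)F(\omega+\pi)}{1-\rho^{-2}e^{-2\mathrm i\omega}} .$$
The numerator is a convex combination of $F(\omega)$ and $-F(\omega+\pi)$, so its modulus is at most $U$. The mean of $|1-\rho^{-2}e^{-2\mathrm i\omega}|^{-2}$ is $(1-\rho^{-4})^{-1}$. Parseval's identity now gives (9).

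It remains to estimate $s_N$. Put $\gamma=s_N\rho^{-2}$. Comparing the sum in (3) with an integral gives
$$4N\log\rho\le\int_1^\infty\frac{dy}{y(1-\gamma+\gamma y)}=\frac{\log(1/\gamma)}{1-\gamma}\le1+\max\{0,\log(1/\gamma)\},$$
where the quotient is read as 1 at $\gamma=1$. If $\rho^{4N}>e$, this forces $\gamma\le e\rho^{-4N}$.

Finally, for $s=c\rho^{-4N}$, Lemma 6 shows that the sum in (3) is $N+H_{\rho^2}(c)+o(1)$. The sum decreases in $s$, so $s_N\rho^{4N}\to1$. ∎

### B.2 Proof of Lemma 2

Condition on $t$. Then $\sum_jc_jy_j=v^\top Cv$ for a symmetric matrix $C$. In an eigenbasis of $A$, its entries are $C_{ab}=W(\lambda_a,\lambda_b)B_{ab}$. Here $W=\sum_jc_jW_j$, with
$$W_{2k}(x,y)=2T_k(x)T_k(y)-1,$$
$$W_{2k-1}(x,y)=T_{k-1}(x)T_k(y)+T_k(x)T_{k-1}(y)-\tfrac12(x+y).$$
Since $W_j(x,x)=T_j(x)$, we get
$$\mathbf E[\psi\mid t]=\operatorname{tr}C=\sum_aP(\lambda_a)B_{aa}.$$
By Lemma 1, this has mean $\operatorname{tr}(g(A)B)$. By Minkowski's inequality, its variance is at most
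$$4U^2s_N\Big(\sum_a|B_{aa}|\Big)^2\le4U^2s_N\|B\|_{\rm nuc}^2 .$$

To bound $W$, write $x=\cos\varphi$, $y=\cos\varphi'$, $u=\cos\frac{\varphi+\varphi'}2$ and $u'=\cos\frac{\varphi-\varphi'}2$. The product-to-sum formulas give
$$W_j(x,y)=\begin{cases}T_j(u)+T_j(u')-1,&j\text{ even},\\ u'T_j(u)+uT_j(u')-uu',&j\text{ odd}.\end{cases}$$
With $P[a;b]:=\frac{1+b}2P(a)+\frac{1-b}2P(-a)$, this says
$$W(x,y)=P[u;u']+P[u';u]-P[1;uu'] .$$
Each bracket is a convex combination of values of $P$ on $[-1,1]$. Hence $\mathbf EW(x,y)^2\le9(\|g\|_\infty^2+4U^2s_N)$.

For Rademacher probes, $\operatorname{Var}(\psi\mid t)\le2\|C\|_F^2/M$ [13]. The law of total variance completes the proof. ∎

### B.3 Proof of Lemma 6

Split the quantity of interest as
$$\sum_{i\ge1}\frac1{1+u_{N,N+i}}-\sum_{i=1}^N\frac{u_{N,N+1-i}}{1+u_{N,N+1-i}},$$
with the first sum cut at $i=N$ for the first claim. By dominated convergence, the second sum tends to $\sum_{i\ge1}(1+c^{-1}\sigma^{2i-1})^{-1}$. Apply Fatou's lemma to the first sum, or dominated convergence under the additional hypothesis. ∎

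### B.4 Proof of Lemma 7

As in [10–12], we use randomly rotated matrices whose spectra have matching moments. We need all levels $k$ to be indistinguishable from one reference distribution, at two moments per query. We achieve this by randomizing the multiplicities.

**Step 1: an exact exchange identity.** Fix points $x_1,\dots,x_D\in[-1,1]$. For $m\in\mathbb Z_{\ge0}^D$ with $|m|:=\sum_im_i\le d/2$, let $\Lambda(m)$ be the $d\times d$ diagonal matrix that lists each $x_i$ exactly $2m_i$ times and is then padded with zeros. Put
$$A(m)=(1-1/d)\,O\Lambda(m)O^\top+G/d\ \in\mathcal S .$$
Here $O$ is Haar orthogonal. The matrix $G$ is independent of $O$ and has a continuous density on the symmetric matrices, supported in $\mathcal S$. Let $\mathbf e_i$ denote the unit vectors of $\mathbb Z^D$.

*Claim. Let $\nu,\nu'$ be probability measures on $\{x_i\}$ with equal moments up to order $2\tau$. Suppose that all $m_i\ge1$ and $|m|-1\le d/2$. Then the transcript of any algorithm making at most $\tau$ queries to $A(m-\mathbf e_\iota)$ has the same law for $x_\iota\sim\nu$ as for $x_\iota\sim\nu'$.*

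The case $\tau=0$ is trivial. Otherwise, let $A_0=O\Lambda(m-\mathbf e_\iota)O^\top$, and let $\Gamma$ be an independent $d\times\tau$ standard Gaussian matrix. For small symmetric $\tau\times\tau$ matrices $C_0,C_1,C_2$, the function
$$\chi(x)=\det(I+C_0+xC_1+x^2C_2)$$
is a polynomial of degree at most $2\tau$ that is positive on $[-1,1]$. Integrating over the independent rows of $O^\top\Gamma$ gives
$$\mathbf E\exp\Big(-\tfrac12\sum_{j=0}^2\operatorname{tr}(C_j\Gamma^\top A_0^j\Gamma)\Big)=\chi(0)^{|m|-1-d/2}\prod_i\chi(x_i)^{-m_i}\int\chi\,d\nu .$$
The right side is the same for $\nu'$. Thus the Gram matrix of $[\Gamma,A_0\Gamma]$ has the same law in both cases.

The law of $[\Gamma,A_0\Gamma]$ is invariant under left multiplication by orthogonal matrices, so it is determined by the law of the Gram matrix. It follows that $A_0X$ has the same law in both cases for almost every $X\in\mathbb R^{d\times\tau}$. By continuity of characteristic functions, this holds for every $X$. The same is then true of $A(m-\mathbf e_\iota)X$.

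Let $p$ be the difference of the two densities of $A(m-\mathbf e_\iota)$. It is continuous and compactly supported. For each $X$, its integral over the affine space $\{A:AX=Y\}$ vanishes for almost every attainable $Y$, and hence for all of them by continuity.

Now fix the seed of the algorithm, and pad with zero queries so that it makes exactly $\tau$. Let $\Phi(A)$ be a bounded Borel function of the transcript on input $A$. The matrices consistent with a given history of $j$ answers form an affine space $\mathcal A$. We show $\int_{\mathcal A}p\,\Phi=0$ by downward induction on $j$.

For $j=\tau$, the function $\Phi$ is constant on $\mathcal A$, and $p$ integrates to zero there. For $j<\tau$, the next query is constant on $\mathcal A$. Its answers partition $\mathcal A$ into parallel affine spaces with histories of length $j+1$, so Fubini's theorem applies. The case $j=0$ proves the claim.

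**Step 2: the hard distributions.** Let $K=2N=O(\log d)$. For $k\le K$ and $\ell=2k-1$, let $\mu_k^\pm$ be the law of $\pm\cos(2\pi j/\ell)$, with $j$ uniform in $\{0,\dots,\ell-1\}$. Then $\int T_n\,d\mu_k^\pm$ equals $(\pm1)^n$ if $\ell$ divides $n$, and zero otherwise. Therefore $\mu_k^+$, $\mu_k^-$ and $\mu_K^+$ share their moments up to order $2(k-1)$, and
$$\int g\,d\mu_k^+-\int g\,d\mu_k^-=2\Delta_k(g).$$

List these $J=2K$ measures as $\nu_1,\dots,\nu_J$. Let $x_1,\dots,x_D$ be the union of their supports, so $D\le2K^2$. Set
$$w=\lceil\sqrt d\log^2d\rceil,\qquad R=\lfloor d/2\rfloor-2wD,\qquad n_i=\Big\lfloor R\sum_\alpha\nu_\alpha(x_i)\Big\rfloor+2w .$$

A *removal* draws $R_\alpha\le R$ independent points from each $\nu_\alpha$ and subtracts the resulting counts from $(n_i)$, leaving a vector $m$. Call it *typical* if every count is within $w$ of its mean. A typical removal has all $m_i\ge w-1\ge1$. By Hoeffding's inequality, a removal is atypical with probability at most
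$$\beta=2D\exp\left(-2w^2/(JR)\right),$$
which decays faster than any power of $d$.

Let $\pi_\alpha$ be the law of $A(m)$ for the removal with $R_\alpha=0$ and $R$ draws from each other measure, conditioned on being typical. Here $|m|\le R+2wD\le d/2$, so $A(m)$ is defined. Write $\pi_k^\pm$ for the law associated with $\mu_k^\pm$.

Under $\pi_\alpha$ we have $m_i\ge R\nu_\alpha(x_i)$. So the empirical spectral measure of $\Lambda(m)$ dominates $(2R/d)\nu_\alpha$, and $1-2R/d=O(d^{-1/2}\log^4d)$. By Weyl's inequality, passing to $A(m)$ moves each eigenvalue by at most $2/d$. The functions in $\mathcal F\cup\mathcal F'$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$. Hence, for all such $g$ and almost surely under $\pi_\alpha$,
$$\Big|\frac{\Sigma_g(A)}d-\int g\,d\nu_\alpha\Big|\le\varepsilon:=C_\rho\,d^{-1/2}\log^4d=o(\rho^{-2N}).\tag{10}$$

Next let $\alpha\ne\alpha'$, and suppose that $\nu_\alpha$ and $\nu_{\alpha'}$ share their moments up to order $2\tau$. Interpolate between their removals by taking $(R_\alpha,R_{\alpha'})=(j,R-j)$ for $j=0,\dots,R$, with $R$ draws from each other measure. Use the zero matrix as input whenever $m$ has a negative entry.

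Two consecutive removals share all draws but one. That draw comes from $\nu_\alpha$ in one case and from $\nu_{\alpha'}$ in the other. Condition on the shared draws. If they are typical, the claim shows that transcripts of $\tau$ queries have identical laws. So each interpolation step costs at most $\beta$ in total variation, and so does the conditioning at each endpoint. The total is at most $(R+2)\beta$. Thus, for large $d$,
$$\text{transcripts of }k-1\text{ queries under }\pi_k^\pm\text{ and }\pi_K^+\text{ are within }d^{-10}\text{ in total variation.}\tag{11}$$

**Step 3: unbiasedness forces continuation.** Let $q_k$ be the probability that the scheme makes at least $k$ queries when $A\sim\pi_K^+$. These numbers are nonincreasing, and their sum is at most $N$.

Fix $k$ and $g$. Put $Z=Z_g/d$ and $E=\{t<k\}$. Both $\mathbf 1_E$ and $Z\mathbf 1_E$ are functions of the transcript cut off after $k-1$ queries.

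Subscripts $\pm$ will refer to $A\sim\pi_k^\pm$. By unbiasedness and (10), the means $z_\pm=\mathbf E_\pm Z$ are bounded, and
$$z_+-z_-\ge2(\Delta_k(g)-\varepsilon),\qquad\operatorname{Var}_\pm Z\le V+\varepsilon^2 .$$
In particular, $\mathbf E_\pm Z^2=O(1)$. From (11) and the Cauchy–Schwarz inequality,
$$\Pr\nolimits_\pm(E)=1-q_k+O(d^{-10}),\qquad\mathbf E_+[Z\mathbf 1_E]-\mathbf E_-[Z\mathbf 1_E]=O(d^{-5}).$$
It follows that
$$\operatorname{Cov}_-(Z,\mathbf 1_E)-\operatorname{Cov}_+(Z,\mathbf 1_E)=(z_+-z_-)(1-q_k)+O(d^{-5}).$$
Bounding each covariance by the Cauchy–Schwarz inequality, we obtain
$$(\Delta_k(g)-\varepsilon)(1-q_k)\le\sqrt{(V+\varepsilon^2)\,q_k(1-q_k)}+O(d^{-5}).$$

If $1-q_k\le1/d$, then (7) is immediate. Otherwise the error term is at most $\varepsilon(1-q_k)$ for large $d$. Moving it to the left and squaring gives $1-q_k\le u\,q_k$, which implies (7). ∎
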